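# The Limits of Warm Starts for Rank-$k$ AppGrad in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

*AppGrad* (Ma, Lu and Foster, 2015) is a first order method for top $k$ Canonical Correlation Analysis (CCA). Its convergence theorem covers $k=1$ and a start close to the solution in the Euclidean norm. We ask whether the theorem extends to general $k$, and to the covariance norm in which CCA solutions are usually evaluated. For fixed correlations with an eigengap and a small step size, each extension is possible on its own, the first up to a logarithm of the condition number $\kappa$. Together they fail. For $k\ge3$ and top $k$ correlations that are not all equal, the worst-case radius of convergence in the covariance norm is $\Theta(\kappa^{-1/2})$, whereas for $k=1$ it does not shrink with $\kappa$. Further, on sufficiently ill conditioned data with a constant eigengap, rank-3 *AppGrad* can start arbitrarily close to the solution in this norm and later reach an iterate that captures barely more than one third of the optimal correlation. One dataset and one open set of starts show this for every non-summable sequence of step sizes bounded by the inverse of the largest covariance eigenvalue.

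## 1. Introduction

### 1.1 Background

CCA looks for the most correlated linear features of two data matrices $\mathbf X\in\mathbb R^{n\times p_1}$ and $\mathbf Y\in\mathbb R^{n\times p_2}$. Let $S_x,S_y\succ0$ and $S_{xy}$ be their covariance and cross-covariance matrices. The canonical correlations $\lambda_1\ge\lambda_2\ge\cdots$ are the singular values of $T=S_x^{-1/2}S_{xy}S_y^{-1/2}$, padded with zeros. Let $U,V$ hold the top $k$ singular vectors, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and assume $\gamma=\lambda_k-\lambda_{k+1}>0$. We scale the data so that $S=\mathrm{diag}(S_x,S_y)$ has largest eigenvalue $1$, and call its smallest eigenvalue $1/\kappa$.

*AppGrad* avoids forming $T$. It updates
$$\widetilde\Phi\leftarrow\widetilde\Phi-\eta(S_x\widetilde\Phi-S_{xy}\Psi),\qquad \Psi=\widetilde\Psi(\widetilde\Psi^\top S_y\widetilde\Psi)^{-1/2},$$
and simultaneously makes the symmetric update of $\widetilde\Psi$. We use the same step size in both views.

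For the analysis, put $A=S_x^{1/2}\widetilde\Phi$ and $B=S_y^{1/2}\widetilde\Psi$, and stack them as $z=(A;B)$. With the polar factor $\mathcal P(A)=A(A^\top A)^{-1/2}$, the algorithm becomes
$$z_{t+1}=z_t-\eta SR(z_t),\qquad R=(R_a;R_b)=\big(A-T\mathcal P(B);\ B-T^\top\mathcal P(A)\big).\tag{1}$$
The solutions form the set $\mathcal M=\{z^*Q:Q^\top Q=I_k\}$, where $z^*=(U\Lambda;V\Lambda)$. Unmarked norms are Frobenius norms.

**Definition 1.1.** The error in the *covariance norm*, the squared *Euclidean* error, and the *proportion of correlations captured* are
$$d=\min_{z'\in\mathcal M}\|z-z'\|,\qquad e=\min_{z'\in\mathcal M}\|S^{-1/2}(z-z')\|^2,\qquad \mathrm{PCC}=\frac{\|\mathcal P(A)^\top T\mathcal P(B)\|_{\rm nuc}}{\mathrm{tr}\,\Lambda}.$$
A subscript $t$ denotes the value at $z_t$.

For $k=1$, Ma et al. (2015) give linear convergence once $e_0$ is below a threshold depending only on $\lambda_1,\lambda_2$. They suggest that general $k$ can be treated similarly. Their experiments use $k=20$ and report PCC.

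We have $d^2\le e\le\kappa d^2$, and a small $d$ already gives $\mathrm{PCC}\ge1-O(d^2)$. An estimate can therefore be excellent for CCA and still have a huge Euclidean error. Is such an estimate a safe start for *AppGrad*? If not, how accurate must it be, and how much correlation can be lost?

### 1.2 Related Work

Ge et al. (2016), Wang et al. (2016) and Allen-Zhu and Li (2017) obtained globally convergent CCA algorithms by solving inner least squares problems accurately. Like the streaming analysis of Bhatia et al. (2018), they measure error in the geometry of the covariance norm. The rank-$k$ comparison tables of Ge et al. and of Allen-Zhu and Li list *AppGrad* as locally convergent, with iteration counts of order $\kappa/\mathrm{gap}^2$ and $\kappa/\mathrm{gap}$ respectively. The theorem in the cited paper treats only $k=1$, and gives $\kappa/\mathrm{gap}^2$. We know of no published convergence radius for $k>1$.

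Local analyses are available for methods that descend an objective, such as Riemannian methods (Shustin and Avron, 2021) and gradient descent on a penalized loss (Gao and Ma, 2021). Our lower bounds come from a small term by which *AppGrad* differs from such a method.

Several of our tools are borrowed. The potential below is in the spirit of the variational principles of Auchmuty (1989). Measuring distance after an optimal rotation is standard for factored gradient descent (Bhojanapalli et al., 2016). The spectrum of our main example is the relaxation distribution of Davidson and Cole (1951), and we follow its trajectory with the slow manifold theorem of Fenichel (1979).

### 1.3 Main Contribution

With the correlations held fixed, the radii of convergence are as follows.

| | Euclidean norm | Covariance norm |
|---|---|---|
| $k=1$ | $\Omega(1)$ (Ma et al.) | $\Omega(1)$ |
| $k\ge3$ | $\Omega(1/\sqrt{\log2\kappa})$ | $\Theta(1/\sqrt\kappa)$ if $\lambda_1>\lambda_k$ |

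*First*, we prove local convergence for every rank, with $O(\kappa/\gamma)$ iterations per digit for fixed $k$ and $\lambda_k$. *Second*, we construct non-convergent orbits which show that the radius $\kappa^{-1/2}$ is optimal. *Third*, when $\kappa$ is unrestricted, no level of accuracy in the covariance norm prevents rank-3 *AppGrad* from almost entirely losing two of its three directions at some later iterate.

Sections 2, 3 and 4 present these results, and Section 5 concludes. The longer proofs are in Section 6.

## 2. Local Convergence

### 2.1 A Potential Function Perspective

Let $M=(A^\top A)^{1/2}$, $N=(B^\top B)^{1/2}$, $P=(M+N)/2$ and $D=(M-N)/2$. Define
$$f(z)=\tfrac23\mathrm{tr}\,P^3-\mathrm{tr}\,A^\top TB+\tfrac13\mathrm{tr}\,\Lambda^3 .$$
This function is invariant under $z\mapsto zQ$ and vanishes on $\mathcal M$.

**Lemma 2.1.** Wherever $A$ and $B$ have full column rank,
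$$\langle R_aN,\mathrm dA\rangle+\langle R_bM,\mathrm dB\rangle=\mathrm df-2\,\mathrm{tr}(D^2\,\mathrm dP),\tag{2}$$
$$2D=\mathcal P(A)^\top R_a-R_b^\top\mathcal P(B).\tag{3}$$

*Proof.* The left side of (2) is $\frac12\mathrm{tr}\big(N\,\mathrm d(M^2)+M\,\mathrm d(N^2)\big)-\mathrm d\,\mathrm{tr}A^\top TB$. Substituting $M=P+D$ and $N=P-D$ turns its first term into
$$\mathrm{tr}\big(P\,\mathrm d(P^2+D^2)\big)-\mathrm{tr}\big(D\,\mathrm d(PD+DP)\big)=2\,\mathrm{tr}(P^2\mathrm dP)-2\,\mathrm{tr}(D^2\mathrm dP).$$
The two products in (3) equal $M-\mathcal P(A)^\top T\mathcal P(B)$ and $N-\mathcal P(A)^\top T\mathcal P(B)$. ∎

Thus *AppGrad* is a preconditioned gradient method for $f$, up to a defect quadratic in the residual. When $k>1$, the iterate can rotate along $\mathcal M$, and the defect can do work on every turn.

### 2.2 Convergence Guarantees

**Theorem 2.1.** There are $c,C>0$, depending only on $k$ and $\lambda_k$, such that the following holds. Let $0<\eta\le c$, and assume one of these conditions:

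- (a) $d_0^2\le c\min\{\gamma^3,\,1/\kappa\}$;
- (b) $e_0\le c\min\{\gamma^3,\,1/\log2\kappa\}$;
- (c) $k=1$ and $d_0^2\le c\gamma^4$.

Then $e_t\le C\kappa\,(1-c\eta\gamma/\kappa)^t$ for all $t$.

**Remark 2.1.** The rate is optimal for constant step sizes. For $k=1$, $S_x=S_y=\mathrm{diag}(1,1/\kappa)$ and $T=\mathrm{diag}(\lambda_1,\lambda_2)$, the Jacobian of (1) at $z^*$ has $1-\eta$ and $1-\eta\gamma/(\lambda_1\kappa)$ among its eigenvalues. The powers of $\gamma$ in the three conditions are not optimized, and are worse than in the rank-one Euclidean theorem.

## 3. A Matching Lower Bound

Any $S_x,S_y\succ0$ and $T$ with $\|T\|_{\rm op}<1$ give a positive definite joint covariance, and so come from a dataset. We describe our examples through these three matrices.

**Theorem 3.1.** Fix $k\ge3$ and $1>\lambda_1\ge\dots\ge\lambda_k>0$, not all equal. There is $C$ such that, for every sufficiently large $\kappa$, some dataset with condition number $\kappa$ and exactly these nonzero correlations has the following property. For every $\eta\in(0,1]$, *AppGrad* has an orbit $z_t=z_0Q^t$, with $Q$ orthogonal, on which
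$$0<d_t=d_0\le C/\sqrt\kappa\qquad\text{and}\qquad \mathrm{PCC}_t=\mathrm{PCC}_0<1 .$$

The iterate rotates about an axis in $\mathbb R^3$. Each view has one direction of small variance, nearly aligned with that axis. These directions offer little resistance to the rotation, but they keep $D$ away from zero. The defect in (2) then sustains the motion forever.

## 4. Loss of Correlation from a Warm Start

The orbits above lose very little correlation. The next theorem shows that the loss can be large.

**Theorem 4.1.** Let $k\ge3$, $\lambda\in(0,1)$ and $\varepsilon>0$. There are

- a dataset with exactly $k$ nonzero canonical correlations, all within $\varepsilon$ of $\lambda$, and
- a nonempty open set of starts, all with $d_0\le\varepsilon$ and $\mathrm{PCC}_0\ge1-\varepsilon$,

such that from each of these starts, and for all step sizes $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, some iterate of rank-$k$ *AppGrad* satisfies
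$$\mathrm{PCC}_t\le1-\frac2k\Big\lfloor\frac k3\Big\rfloor+\varepsilon .$$

The bound is $1/3+\varepsilon$ for $k=3$ and $0.4+\varepsilon$ for $k=20$.

The intuition is as follows. In the eigenbasis of $S_x$, each row of $A$ follows its target at a rate equal to its variance. If the target rotates at speed $\Omega$, rows with variance far below $\Omega$ average to zero, and their share of the correlation disappears. We spread the variances over very many scales, so that this averaging causes only a tiny phase lag at every speed. A tiny defect can then sustain a rotation fast enough to erase almost all the rows.

**Remark 4.1.** The condition number in Theorem 4.1 is extremely large, and the open set may be very small. The theorem does not say that the loss is permanent. Its starts are not close to $\mathcal M$ in the Euclidean norm, so it is consistent with Theorem 2.1(b).

## 5. Conclusions and Future Work

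Rank-one *AppGrad* can refine any sufficiently accurate start, with a threshold in the covariance norm that does not depend on conditioning. From rank three on this is false, even with a constant eigengap. Whether the covariance radius depends on $\kappa$ for $k=2$ remains open. It also remains open whether the logarithm in Theorem 2.1(b) is needed, and how large $\kappa$ must be for a constant loss of correlation.

## 6. Proofs

### 6.1 Preliminaries

In Sections 6.1 and 6.2, constants depend only on $k$ and $\lambda_k$. Near $\mathcal M$, the derivatives of $f$ and $R$ are bounded independently of $p_1,p_2$, because their non-polynomial parts are functions of $k\times k$ Gram matrices.

Write a perturbation $\delta$ of $z^*$ uniquely as
$$\delta A=U(H_a+\Lambda W_a)+F_a,\qquad \delta B=V(H_b+\Lambda W_b)+F_b,$$
with $H_a,H_b$ symmetric, $W_a,W_b$ skew, and $U^\top F_a=V^\top F_b=0$. The derivative of $\mathcal P(A)$ is $UW_a+F_a\Lambda^{-1}$. Hence, with $W=W_a-W_b$,
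$$\begin{aligned}R_a'\delta&=U(H_a+\Lambda W)+F_a-TF_b\Lambda^{-1},\\ R_b'\delta&=V(H_b-\Lambda W)+F_b-T^\top F_a\Lambda^{-1}.\end{aligned}\tag{4}$$
By (2), $\nabla f(z^*)=0$ and the Hessian is $\mathcal H\delta=(R'\delta)\Lambda$. Since $\mathrm{tr}(\Lambda H\Lambda W)=0$ for symmetric $H$ and skew $W$,
$$\langle\delta,\mathcal H\delta\rangle\ge\lambda_k(\|H_a\|^2+\|H_b\|^2)+\lambda_k^3\|W\|^2+\gamma(\|F_a\|^2+\|F_b\|^2).$$
So $\mathcal H$ vanishes on the tangent space of $\mathcal M$ and is at least $c\gamma$ on the normal space. Taylor expansion at the nearest point of $\mathcal M$ gives, for $d\le c\gamma$,
$$c\gamma d^2\le f\le Cd^2,\qquad c\gamma f\le\|R\|^2\le Cf.\tag{5}$$

Let $g=\langle R,SR\rangle^{1/2}$, so that $\|SR\|\le g\le\|R\|\le\sqrt\kappa\,g$. For $\eta\le c$ and $d_t\le c\gamma$, we have $d_{t+1}\le2d_t$. Lemma 2.1 gives
$$f_{t+1}\le f_t-c\eta g_t^2+C\eta\|R_t\|^2g_t.\tag{6}$$

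### 6.2 Proof of Theorem 2.1

**Part (a).** Suppose $f_t\le f_0$ and (5) holds at $z_t$. Then $\|R_t\|^2g_t\le Cd_0\sqrt\kappa\,g_t^2$, so the last term of (6) is absorbed by the preceding one. By (5),
$$f_{t+1}\le(1-c\eta\gamma/\kappa)f_t .$$
Also $d_{t+1}^2\le4d_t^2\le Cd_0^2/\gamma$, so (5) holds at $z_{t+1}$. Induction and $e\le\kappa d^2$ give the claim.

**Part (b).** Let $\mathcal V=\min_Q\|S^{-1/2}(zQ-z^*)\Lambda^{1/2}\|^2$, which lies between $\lambda_ke$ and $e$. We first show that if $\mathcal V_t\le c\gamma^2$, then
$$\mathcal V_{t+1}\le(1+C\eta g_t)\mathcal V_t-\tfrac12\eta f_t,\qquad f_{t+1}\le(1+C\eta f_t)f_t-c\eta g_t^2.\tag{7}$$
The second inequality follows from (5), (6) and Young's inequality.

For the first, rotate $z=z_t$ so that the optimal $Q$ is $I$, and put $\Delta=z-z^*$. Let $z^*O$ be the point attaining $d$, and put $\xi=z-z^*O$ and $\Lambda'=O^\top\Lambda O$. Then $O=\exp W$ with $W$ skew and $\|W\|\le C\sqrt{\mathcal V}$.

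Let $\varphi(x)=x/(1-\exp(-x))$ and $E=\Lambda-\varphi(W)\Lambda'$. Then $\|E\|\le C\sqrt{\mathcal V}$ and
$$\Delta\Lambda=\xi\Lambda+z^*OW\Lambda'+(\Delta-\xi)E.$$
We have $R\Lambda'=\mathcal H'\xi+O(d^2)$, where the Hessian $\mathcal H'$ at $z^*O$ annihilates $z^*OW$. Also $|\langle R,\Delta E\rangle|\le Cg\mathcal V$. Therefore
$$\langle R,\Delta\Lambda\rangle\ge\langle\xi,\mathcal H'\xi\rangle-Cd^2\sqrt{\mathcal V}-Cg\mathcal V\ge\tfrac12f-Cg\mathcal V.$$
Since $\mathcal V_{t+1}\le\mathcal V_t-2\eta\langle R,\Delta\Lambda\rangle+\eta^2g^2$ and $g^2\le Cf$, (7) follows.

Let $t^*=\lceil\kappa/\eta\rceil$. We prove by induction that $\sum_{s<t}\eta g_s\le1$ for $t\le t^*$. If this holds for some $t<t^*$, the first inequality in (7) gives $\mathcal V_s\le Ce_0$ for $s\le t$, and $\sum_{s\le t}\eta f_s\le Ce_0$. With $w_s=1+\eta s$, the second gives
$$w_{s+1}f_{s+1}+c\eta w_{s+1}g_s^2\le(1+C\eta f_s)(w_sf_s+\eta f_s).$$
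Gronwall's inequality yields $w_{t+1}f_{t+1}+\sum_{s\le t}\eta w_{s+1}g_s^2\le Ce_0$. By Cauchy–Schwarz,
$$\sum_{s\le t}\eta g_s\le C\sqrt{e_0\log2\kappa}\le1,$$
which closes the induction.

Thus $e_t\le Ce_0$ up to time $t^*$, and $d_{t^*}^2\le Ce_0\min\{1,1/(\gamma\kappa)\}$. Part (a) applies from time $t^*$. The delay costs only a constant factor in the bound.

**Part (c).** Here $R'(z^*)=\mathcal H/\lambda_1$ is positive definite. On a ball of radius $c\gamma$ about the nearest solution $z^*$,
$$\langle R(z)-R(z'),z-z'\rangle\ge c\big(\gamma\|z-z'\|^2+\|R(z)-R(z')\|^2\big).$$
Put $\|z\|_\eta^2=\langle z,(\eta S)^{-1}z\rangle$, and write $z^+$ for the update of $z$. On this ball,
$$\|z^+-z'^+\|_\eta^2\le\|z-z'\|_\eta^2-c\gamma\|z-z'\|^2.\tag{8}$$
Taking $z'=z^*$ proves the rate, provided the iterates stay in the ball. We check this with a discrete version of the usual parabolic energy estimate.

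Suppose $z_0,\dots,z_t$ lie in the ball. Writing $z_s-z_0=(z_s-z^*)-(z_0-z^*)$ gives
$$\|z_{s+1}-z_0\|_\eta^2\le\|z_s-z_0\|_\eta^2-c(\gamma d_s^2+\|R_s\|^2)+Cd_0^2.$$
Hence $\sum_{s<t}(\gamma d_s^2+\|R_s\|^2)\le Ctd_0^2$.

The increments $\delta_s=z_{s+1}-z_s$ satisfy $\|\delta_s\|_\eta^2\le\|R_s\|\|\delta_s\|$. Apply (8) to $z_{s+1}$ and $z_s$, multiply by $(s+1)^2$, and sum:
$$c\gamma\sum_{s<t}(s+1)^2\|\delta_s\|^2\le2\sum_{s<t}(s+1)\|\delta_s\|\|R_s\|.$$
So $\sum_{s<t}(s+1)^2\|\delta_s\|^2\le Ctd_0^2/\gamma^2$. The identity
$$t(z_t-z^*)=\sum_{s<t}\big[(z_s-z^*)+(s+1)\delta_s\big]$$
now gives $d_t\le Cd_0/\gamma$. By assumption (c), $z_{t+1}$ is also in the ball. ∎

### 6.3 Proof of Theorem 3.1

From here on, coordinates of $\mathbb R^3$ are numbered $0,1,2$. We write
$$\mathbf e=(1,0,0)^\top,\qquad j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad J=\mathrm{diag}(0,j),$$
and identify $\mathbf e^\perp$ with $\mathbb R^2$.

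It suffices to treat three of the correlations, relabelled as $\Lambda=\mathrm{diag}(\mu_0,\mu_1,\mu_2)$ with $\mu_1>\mu_2$. The others occupy decoupled coordinates of variance one, started at their fixed points.

**The data.** Take $U=(I_3;0)\in\mathbb R^{4\times3}$ and $V=I_3$. For small $\theta$, and a vector $v\perp\mathbf e$ chosen below, set
$$w_x=(\mathbf e+\theta v;1),\quad w_y=\mathbf e,\quad G=\mathrm{diag}(w_xw_x^\top,w_yw_y^\top),\quad S^{-1}=I+\theta^{-2}G.$$
Then $\kappa=1+\|v\|^2+2/\theta^2$.

Let $Q=\exp(\eta\omega\theta^2J)$ and $K=(Q-I)/(\eta\theta^2)=\omega J(I+O(\theta^2))$. The matrix $K$ is smooth also at $\eta\theta=0$. Consider the following equations in $z$ and a scalar $s$:
$$R(z)+(\theta^2I+G)zK=s\,z^*J,\qquad\langle z-z^*,z^*J\rangle=0.\tag{9}$$
A solution with $s=0$ gives an orbit $zQ^t$ of (1).

**Solving (9).** At $\theta=0$, the pair $(z^*,0)$ is a solution. The equations for its $\theta$-derivative $(\delta,\hat s)$ are
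$$R'\delta=(w_x\nu_a^\top;\,w_y\nu_b^\top)+\hat s\,z^*J,$$
$$\nu_a=\omega J(\delta A^\top w_x+\Lambda v),\qquad\nu_b=\omega J\,\delta B^\top w_y .$$
Pairing the first equation with $z^*J\Lambda$ gives $\hat s=0$, because $\mathcal H(z^*J)=0$ and $\mathbf e^\top\Lambda J=0$. By (4), the last row of $\delta A$ is $\nu_a^\top$, and
$$H_a+\Lambda W=\mathbf e\nu_a^\top,\qquad H_b-\Lambda W=\mathbf e\nu_b^\top.$$
The sum of the left sides is symmetric and $\nu_a,\nu_b\perp\mathbf e$. So $\nu_a=-\nu_b=:\nu$, $H_b=-H_a$, and $W_{0i}=\nu_i/(\mu_0+\mu_i)$. Subtracting the definitions of $\nu_a$ and $\nu_b$ gives
$$(2I-\omega j\mathcal C)\nu=\omega j\Lambda v,\qquad\mathcal C=\mathrm{diag}\Big(3-\frac{\mu_0}{\mu_0+\mu_i}\Big)_{i=1,2}.\tag{10}$$
The matrix on the left has determinant $4+\omega^2\det\mathcal C>0$.

For $v=0$, the same calculation finds the kernel of the linearization of (9). It gives $\nu=0$ and $\delta=z^*W_a$. Then $\nu_b=0$ forces $W_a\in\mathbb RJ$, and the constraint in (9) forces $\delta=0$.

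The implicit function theorem therefore gives a smooth solution of (9) with $z=z^*+\theta\delta+O(\theta^2)$. This holds uniformly for $\eta\in[0,1]$ and $\omega$ in a compact subinterval of $(0,\infty)$.

**Making $s$ vanish.** By (3), $2D=\theta(\mathbf e\nu^\top+\nu\mathbf e^\top)+O(\theta^2)$. Let $\hat z=(AJN;BJM)$. By (2) and the invariance of $f$,
$$\langle R,\hat z\rangle=-2\,\mathrm{tr}\big(D^2(PJ-JP)\big)=-\theta^2(\mu_1-\mu_2)\nu_1\nu_2+O(\theta^3).$$
The rows $w_x^\top AJ$ and $w_y^\top BJ$ equal $\mp\theta\nu^\top/\omega+O(\theta^2)$. Put $c_0=\langle z^*J,z^*J\Lambda\rangle>0$. Pairing (9) with $\hat z$ gives
$$(c_0+O(\theta))\,s=\theta^2\Big[c_0\omega+\frac2\omega\nu^\top\Lambda\nu-(\mu_1-\mu_2)\nu_1\nu_2\Big]+O(\theta^3).$$

At $\omega=\mu_2$ the bracket is positive for every $\nu$. At $\omega=8/(\mu_1-\mu_2)$, use (10) to choose $v$ so that $\nu=(L,L)$. The bracket is then at most $c_0\omega-(\mu_1-\mu_2)L^2/2$, which is negative for a large fixed $L$.

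For all small $\theta$ and every $\eta$, some intermediate $\omega$ therefore has $s=0$. This orbit has $d=O(\theta)$. The last row of $A$ is $\theta\nu^\top+O(\theta^2)$, which is nonzero by (10). So $A$ does not span the canonical subspace, and $\mathrm{PCC}<1$. ∎

### 6.4 Proof of Theorem 4.1

We first take $k=3$. Iteration (1) is unchanged when $T$ and $z$ are multiplied by the same positive number. We may therefore build an example with singular values near $1$ and multiply by $\lambda$ at the end.

#### Step 1: the data and a limiting equation

Let $p_1=2+2m$ and $p_2=3$. For $u,v\in\mathbb R^2$, the rows of $T$ are $(1,u^\top)$, a zero row, and $m$ copies of the $2\times3$ block $(v,I_2)/\sqrt m$. Its three singular values are $1+O(\|u\|+\|v\|)$. Set
$$S_x=\mathrm{diag}(\tau^2,\ \tau\varsigma,\ \tau\sigma_1I_2,\dots,\tau\sigma_mI_2),\qquad S_y=\mathrm{diag}(\tau^2,1,1).$$
We consider states of the form
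$$A=\big(\mathbf e^\top;\ \sqrt{r^2-1}\,\mathbf e^\top;\ a_{\sigma_1}/\sqrt m;\dots;a_{\sigma_m}/\sqrt m\big),\qquad B=(\mathbf e^\top;b),$$
with $a_\sigma,b\in\mathbb R^{2\times3}$. Let $\mathbb E$ denote the average over $\sigma_1,\dots,\sigma_m$. Define
$$\bar a=\mathbb E\,a_\sigma,\qquad\Gamma=\mathbb E\,a_\sigma^\top a_\sigma,\qquad M^2=r^2\mathbf e\mathbf e^\top+\Gamma,$$
$$b(a)=(u\mathbf e^\top+\bar a)M^{-1},\qquad\mathcal Y(a)=\mathcal P\big(\mathbf e^\top;b(a)\big).$$
In the time variable $s=\tau\sum_{i<t}\eta_i$, the limit of (1) as $\tau\to0$ is $b=b(a)$ together with
$$\dot a_\sigma=\sigma\big((v,I_2)\mathcal Y(a)-a_\sigma\big),\qquad\dot r=-\varsigma(r^2-1)/r.\tag{11}$$

Precisely, fix a solution of (11) on a compact time interval, along which $M$ and $B$ are invertible. Iterates started within $\tau$ of it stay within $O(\tau)$ of it, uniformly over $\eta_t\in(0,1]$.

To see this, note that the rows of variance $\tau^2$ move by $O(\tau)$ in total. The last two rows $\tilde b_t$ of $T^\top\mathcal P(A_t)$ change by $O(\eta_t\tau)$ per step, so
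$$\|b_{t+1}-\tilde b_{t+1}\|\le(1-\eta_t)\|b_t-\tilde b_t\|+C\eta_t\tau .$$
Hence $b_t=\tilde b_t+O(\tau)$. The remaining rows follow an Euler scheme with steps at most $\tau$ and an $O(\tau)$ error in the vector field. Gronwall's inequality gives the claim.

It remains to find a suitable solution of (11).

#### Step 2: the variances

Fix a compact interval $\mathcal I\subset(0,1)$ and a small $c_*>0$. In Steps 2–4, constants may depend on these two choices. For small $\theta$, put
$$u=(\theta,0)^\top,\qquad v=(0,\theta)^\top,\qquad\beta=c_*\theta^2/\pi,\qquad\Omega=\rho^{-2/\beta}\quad(\rho\in\mathcal I).$$
Thus $1/\Omega$ is smaller than every fixed power of $\theta$.

Let $h_\sigma(\zeta)=\sigma/(\sigma+\zeta)$ and $h=\mathbb E\,h_\sigma$. The beta integral gives
$$\int_1^\infty h_\sigma(\zeta)\,\frac{\sin\pi\beta}{\pi}\,\frac{(\sigma-1)^{-\beta}}{\sigma}\,\mathrm d\sigma=(1+\zeta)^{-\beta}.$$
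Let $\sigma_i$ be the $(i-\frac12)/m$ quantile of this probability density, with $m\ge\max_{\rho\in\mathcal I}\Omega^3$.

For $\mathrm{Re}\,\zeta\ge-\frac12$, the function $\sigma\mapsto h_\sigma(\zeta)$ has uniformly bounded variation on $[1,\infty)$. Therefore
$$h(\zeta)=(1+\zeta)^{-\beta}+O(1/m).\tag{12}$$
By Cauchy's estimate, (12) may be differentiated twice on the imaginary axis. From the density we also have
$$\mathbb E\,\mathbf 1\{x\le\sigma\le2x\}\le C\beta\qquad\text{for every }x\ge1.\tag{13}$$

#### Step 3: a curve of rotating solutions

Hold $r$ fixed, and put $\mathcal R_\sigma(\zeta)=\sigma(\sigma+\zeta+\Omega J)^{-1}$. This matrix is normal, with eigenvalues $h_\sigma(\zeta)$ and $h_\sigma(\zeta\pm i\Omega)$. For $y\in\mathbb R^2$, define
$$W_y=\begin{pmatrix}0&-y^\top\\y&0\end{pmatrix},\qquad Y=\exp W_y,\qquad F=(v,I_2)Y,\qquad a_\sigma=F\mathcal R_\sigma(0).$$
We look for $y$ and an angle $\vartheta$ such that
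$$\mathcal Y(a)=Y\exp(\vartheta J).\tag{14}$$
The map $\mathcal Y$ commutes with right multiplication by $\exp(\phi J)$. So if $\vartheta=0$, then $a_\sigma\exp(s\Omega J)$ solves the first equation of (11).

We use the subscript $\parallel$ for coordinates $1,2$. For a $2\times2$ matrix $Z$, write $\mathrm{sk}\,Z=(Z_{12}-Z_{21})/2$, and put $u\wedge v=\mathrm{sk}(uv^\top)$. Let
$$\alpha=r(1+\rho)-1+\frac{\rho^3}{r+\rho}.$$
Both $\alpha$ and $\alpha_\rho=\partial\alpha/\partial\rho$ are positive for $r\ge1$.

**Lemma 6.1.** For $\rho\in\mathcal I$, $r\in[1,2]$ and $u,v=O(\theta)$, equation (14) has a smooth solution with
$$y=\frac{u+r(1+\rho)v}{\alpha}-v+O(\theta^2),\qquad\vartheta=-\frac{\pi\beta}2+\frac{(r-1)\,u\wedge v}{(r+\rho)\alpha}+O(\theta^3).\tag{15}$$
The errors keep their order under one differentiation in $\rho$ or $r$. They lose one power of $\theta$ under differentiation in $u$.

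*Proof.* We have $|h_\sigma(i\Omega)|^2=\mathrm{Re}\,h_\sigma(i\Omega)$. Hence $\bar a$ and $\Gamma$ depend on the $\sigma_i$ and on $\Omega$ only through the two numbers
$$h(i\Omega)\qquad\text{and}\qquad\mathbb E\,h_\sigma(i\Omega)^2=h(i\Omega)+i\Omega h'(i\Omega).$$
By (12), both equal $\rho^2+O(\beta)$ as $C^1$ functions of $\rho$, and $\arg h(i\Omega)=-\pi\beta/2+O(1/\Omega)$.

When $u=v=0$, (14) is solved by $y=0$ and $\vartheta=\arg h(i\Omega)$. We call this the *reference configuration*.

First replace the two numbers by $\rho^2$. Write $F=(q,K)$. Up to third order terms in $(u,v,y)$, we have $q=v+y$ and $K=I-vy^\top-yy^\top/2$. Moreover
$$\bar a=(q,\rho^2K),\qquad M^2=\begin{pmatrix}r^2+\|q\|^2&\rho^2q^\top K\\\rho^2K^\top q&\rho^2K^\top K\end{pmatrix}.$$
To first order, $\xi:=(M^{-1})_{\parallel0}=-\rho q/(r(r+\rho))$. The block $(M^{-1})_{\parallel\parallel}$ is $I/\rho$ plus a symmetric second order term. The leading terms of $b(a)=(b_0,b_\parallel)$ are therefore
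$$b_0=(u+q)/r+\rho^2\xi,\qquad b_\parallel=\rho I,\qquad\mathrm{sk}\,b_\parallel=u\wedge\xi-\rho\,v\wedge y.$$

Equation (14) says that $\exp(-\vartheta J)Y^\top(\mathbf e^\top;b)$ is symmetric. To leading order, this reads
$$(1+\rho)y=b_0,\qquad\rho\vartheta=\mathrm{sk}\,b_\parallel .$$
The first equation is $\alpha q=u+r(1+\rho)v$. The second then gives
$$\vartheta=q\wedge v-\frac{u\wedge q}{r(r+\rho)}=\frac{(r-1)\,u\wedge v}{(r+\rho)\alpha}.$$

Since $\alpha,\rho>0$, the implicit function theorem applies, with the two numbers as additional parameters. The function $(y,\vartheta-\arg h(i\Omega))$ vanishes at $u=v=0$. Restoring the true values of the two numbers therefore changes it by $O(\beta\theta)$. The derivative bounds follow from the same smooth expansion. ∎

For our $u$ and $v$ we have $u\wedge v=\theta^2/2$. So $\vartheta=0$ becomes
$$r-1=c_*(r+\rho)\alpha+O(\theta).$$
For small $c_*$ and then small $\theta$, this defines a smooth function $r(\rho)$ on $\mathcal I$ with $r'(\rho)>0$. The difference $r(\rho)-1$ is bounded away from zero uniformly in $\theta$, and is at most an absolute constant times $c_*$. We obtain a curve of rotating solutions along which $\rho$ decreases as $r$ decreases.

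#### Step 4: hyperbolicity

**Lemma 6.2.** For small $\theta$, linearize the first equation of (11) about any of these solutions, in the rotating frame. The only eigenvalue on the imaginary axis is $0$, and it is algebraically simple.

*Proof.* Let $\ell(\delta a)=\mathcal Y^{-1}\mathcal Y'[\delta a]$, a skew $3\times3$ matrix. The linearization is
$$\dot{\delta a}_\sigma=-\delta a_\sigma(\sigma+\Omega J)+\sigma F\ell(\delta a).$$
Define $\mathcal L(\zeta)W=\ell(FW\mathcal R_\sigma(\zeta))$ on complex skew matrices. By the matrix determinant lemma, the eigenvalues with $\mathrm{Re}\,\zeta>-1$ are the zeros of $\det(I-\mathcal L(\zeta))$, with multiplicity. Rotational symmetry gives $\mathcal L(0)J=J$. By conjugation it suffices to take $\zeta=ix\Omega$ with $x\ge0$.

*Reduction to a scalar.* The map $\mathcal Y$ depends on $a$ only through $\bar a$ and $\Gamma$. Hence $\|\ell(\delta a)\|\le C\,\mathbb E\|\delta a_\sigma\|$. In the corresponding operator norm, $\ell$ is within $O(\theta)$ of its value at the reference configuration. Also $F=(0,I_2)+O(\theta)$.

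At the reference configuration, the input $W_w$ gives $\delta a_\sigma=(h_\sigma(\zeta)w,0)$. Let $H_\sigma=\mathcal R_\sigma(0)_{\parallel\parallel}$. The first order calculation in Lemma 6.1 shows that the output is $W_{w'}$, where
$$w'=\frac1{r(1+\rho)}\,\mathbb E\Big[\Big(I-\frac\rho{r+\rho}H_\sigma^\top\Big)h_\sigma(\zeta)\Big]w+O(\beta\|w\|).$$
The matrix in the brackets is a contraction, since $|1-t\,h_\sigma(\pm i\Omega)|\le1$ for $t\in[0,1]$. So the block of the actual $\mathcal L(\zeta)$ on the matrices $W_w$ has operator norm at most $1/(1+\rho)+O(\theta)<1$.

When every $a_\sigma$ has the form $(0,c_1I+c_2j)$, the map $\mathcal Y$ is the rotation by the argument of $\bar a$. The input $J$ therefore gives, at the reference configuration, the output $(1+\psi(\zeta))J$ with
$$\psi(\zeta)=\frac12\Big[\frac{h(\zeta+i\Omega)}{h(i\Omega)}+\frac{h(\zeta-i\Omega)}{h(-i\Omega)}\Big]-1.$$
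This is immediate for real $\zeta$ and extends by analyticity.

Put $\mathcal D=\mathbb E\|J(\mathcal R_\sigma(\zeta)-\mathcal R_\sigma(0))\|$. Subtracting $\mathcal L(0)J=J$ shows that
$$(\mathcal L(\zeta)-I)J=\psi J+O(\theta\mathcal D).$$
Consequently there are unique $w\in\mathbb C^2$ and $\chi\in\mathbb C$ with
$$(\mathcal L(\zeta)-I)(J+W_w)=\chi J,\qquad w=O(\theta\mathcal D),\qquad\chi=\psi+O(\theta\mathcal D).\tag{16}$$
The number $\chi$ is a Schur complement. We must show that its only zero is a simple one at $x=0$.

*The case $x\ge1/2$.* Let
$$l_\pm=\log\frac{1+\zeta\pm i\Omega}{1\pm i\Omega},\qquad L=1+|l_+|+|l_-|.$$
Then $|\mathrm{Im}\,l_\pm|\le\pi$, and (12) gives
$$\psi=\tfrac12\big(\exp(-\beta l_+)+\exp(-\beta l_-)\big)-1+O(1/m).$$
For imaginary $\zeta_1,\zeta_2$ with $|\zeta_1|\le|\zeta_2|$,
$$|h_\sigma(\zeta_1)-h_\sigma(\zeta_2)|\le2\min\Big\{1,\frac\sigma{|1+\zeta_1|},\frac{|1+\zeta_2|}\sigma\Big\}.$$
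Summing over dyadic intervals with (13) gives $\mathcal D\le C\min\{1,\beta L\}$.

We claim that $|\psi|\ge c\min\{1,\beta L\}$. Let $L_0$ be a large absolute constant.

- If $x\ge3$, then $\mathrm{Re}\,l_\pm\ge cL$, so both exponentials have modulus at most $\exp(-c\beta L)$.
- If $x\le3$ and $|l_-|>L_0$, then $l_+=O(1)$ and $\mathrm{Re}\,l_-\le-|l_-|/2$. Hence $\mathrm{Re}\,\psi\ge c\beta L$.
- If $x\le3$ and $|l_-|\le L_0$, then $\psi=-\beta(l_++l_-)/2+O(\beta^2)$. Here $|l_++l_-|\ge c$, because $\exp(l_++l_-)=1-x^2+O(1/\Omega)$.

This proves the claim, and (16) gives $\chi\ne0$.

*The case $0<x\le1/2$.* Put $\mathcal E=\theta(\beta x^2+\beta\theta^2x)$. By Taylor's formula and (13),
$$J(\mathcal R_\sigma(\zeta)-\mathcal R_\sigma(0))=\zeta\,\partial_\Omega\mathcal R_\sigma(0)+E_\sigma,$$
where the two terms have mean norms $O(\beta x)$ and $O(\beta x^2)$. In particular $w=O(\theta\beta x)$.

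Evaluating the contribution of $E_\sigma$ at the reference configuration costs $O(\theta\beta x^2)$, and gives $(\psi(\zeta)-\zeta\psi'(0))J$. By (12), this coefficient is $\psi_0+O(x/\Omega)$, where
$$\psi_0=\tfrac12\big[(1+x)^{-\beta}+(1-x)^{-\beta}\big]-1\ge\beta x^2/2.$$
Thus, with $\partial_\Omega a$ taken at fixed $F$,
$$(\mathcal L(\zeta)-I)J=\zeta\,\ell(\partial_\Omega a)+\psi_0J+O(\mathcal E).$$

Next consider $(\mathcal L(\zeta)-\mathcal L(0))W_w$, and put $\phi=1-h(\zeta)$. Since $FW_w=(Kw,-qw^\top)$, the perturbation of $a_\sigma$ has column $0$ equal to $(h_\sigma(\zeta)-1)Kw$. Its other columns have mean norm $O(\theta\beta\|w\|)$. Column $0$ has three effects.

- It changes column $0$ of $\bar a$ by $-\phi w+O(\theta^2\|w\|)$. For $\mathcal Y$, this is the same as changing $u$ by that amount.
- It changes $\Gamma_{\parallel0}$ by $O(\beta\|w\|)$, by (13) and the bound $|1-h_\sigma(\zeta)||h_\sigma(i\Omega)|\le\min\{\Omega/\sigma,\sigma/\Omega\}$.
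- It changes $\Gamma_{00}$ by $O(\theta\|w\|)$. The derivative of $\mathcal Y$ in $\Gamma_{00}$ vanishes at the reference configuration, so it is $O(\theta)$.

With $\ell_u=\mathcal Y^{-1}\partial_u\mathcal Y$, equation (16) becomes
$$(\mathcal L(0)-I)W_w+\zeta\,\ell(\partial_\Omega a)-\phi\,\ell_uw=(\chi-\psi_0)J+O(\mathcal E).\tag{17}$$

Now differentiate (14) at $\vartheta=0$. The matrix $Y^{-1}\mathrm dY$ equals $W_{\mathrm dy}$, plus a multiple of $J$, plus $O(\theta^2\|\mathrm dy\|)$. Since $\mathcal L(0)J=J$,
$$(\mathcal L(0)-I)W_{\mathrm dy}+\ell(\partial_\Omega a)\,\mathrm d\Omega+\ell_u\,\mathrm du=J\,\mathrm d\vartheta+O(\theta^2\|\mathrm dy\|).$$
Evaluate this linear identity at $\mathrm d\Omega=\zeta$ and $\mathrm du=-\phi w$. Then $\mathrm d\rho=-ix\beta\rho/2$, and $\mathrm dy=O(\theta\beta x)$ by (15). Subtract the identity from (17). The block of $\mathcal L(0)-I$ on the matrices $W_w$ has a bounded inverse, so
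$$w=\mathrm dy+O(\mathcal E),\qquad\chi=\psi_0+\mathrm d\vartheta+O(\mathcal E).$$

Differentiating (15) now gives
$$\Big(1+\frac\phi\alpha\Big)\,w\wedge v=-\frac{\theta^2\alpha_\rho}{2\alpha^2}\,\mathrm d\rho+O(\mathcal E),$$
$$\mathrm d\vartheta=\frac{r-1}{r+\rho}\Big[w\wedge v-\frac{\theta^2\,\mathrm d\rho}{2\alpha(r+\rho)}\Big]+O(\mathcal E).$$
By (12), $\phi$ is within $O(\beta)$ of a real number $\phi_0\in[0,1]$. Therefore
$$\chi=\psi_0+i\beta\theta^2x\,\frac{\rho(r-1)}{4\alpha(r+\rho)}\Big[\frac{\alpha_\rho}{\alpha+\phi_0}+\frac1{r+\rho}\Big]+O(\mathcal E).$$
The first term is real and at least $\beta x^2/2$. The second is imaginary, with modulus at least $c\beta\theta^2x$. For small $\theta$ we conclude that $|\chi|\ge c(\beta x^2+\beta\theta^2x)$. This excludes zeros with $x>0$ and shows that the zero at $x=0$ is simple. ∎

#### Step 5: following the curve

We use the following case of Fenichel's theorem (Fenichel, 1979; Jones, 1995).

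> Suppose a smooth finite dimensional system $\dot\xi=X(\xi,r)$ has a smooth curve of equilibria $\xi^*(r)$, none with an eigenvalue on the imaginary axis, for $r$ in a neighborhood of a compact interval. Adjoin $\dot r=\varsigma G(r)$ with $G$ smooth. For small $\varsigma>0$, there is a locally invariant graph $\xi=\xi^*(r)+O(\varsigma)$ over that interval.

The rotations $\exp(\phi J)$ act freely near our rotating solutions. On the quotient by this action, the solutions are equilibria, and they are hyperbolic by Lemma 6.2.

Choose $\rho_1<\rho_0$ in the interior of $\mathcal I$. Since $\dot r<0$ in (11), the invariant graph is a trajectory. Up to rotation and an error $O(\varsigma)$, it follows the curve of Step 3 from $\rho=\rho_0$ down to $\rho=\rho_1$. Below, $o(1)$ is a quantity made arbitrarily small by choosing first $\theta$ and then $\varsigma$ small.

The state with $r=1$ and $a_\sigma=b=(0,I_2)$ is within $O(\theta)$ of the point $(T;(T^\top T)^{1/2})\in\mathcal M$. Since $\mathbb E|1-h_\sigma(i\Omega)|^2=1-\mathrm{Re}\,h(i\Omega)$, the start of our trajectory satisfies
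$$d_0^2\le(r^2-1)+2(1-\rho_0^2)+2(1-\rho_0)^2+o(1).$$
Along the trajectory, $\mathcal P(B)$ is orthogonal, and $T^\top\mathcal P(A)$ has singular values $1/r,\rho,\rho$ up to $o(1)$. Hence
$$\mathrm{PCC}=\frac{1/r+2\rho}3+o(1).$$

Take $\rho_0$ near $1$, and take $\rho_1$ and $c_*$ near $0$. Then choose $\theta$, $m$, $\varsigma$ and $\tau$, in this order. Because $\sum_t\eta_t=\infty$, the iterates reach the end of the trajectory. Step 1 now proves the theorem for $k=3$, for all starts in an open ball.

For general $k$, take the direct sum of $\lfloor k/3\rfloor$ copies. Add $k\bmod3$ decoupled pairs with singular value $1$ and variance $\tau^2$, started at their fixed points. The argument of Step 1 applies to the whole system, including starts that are not exactly block diagonal. Each copy loses two directions at the same time, which gives the stated bound. ∎

## References

Allen-Zhu, Z. and Li, Y. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017. arXiv:1607.06017.

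Auchmuty, G. Unconstrained variational principles for eigenvalues of real symmetric matrices. *SIAM Journal on Mathematical Analysis*, 20, 1989.

Bhatia, K., Pacchiano, A., Flammarion, N., Bartlett, P. L. and Jordan, M. I. Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393, 2018.

Bhojanapalli, S., Kyrillidis, A. and Sanghavi, S. Dropping convexity for faster semi-definite optimization. *COLT*, 2016.

Davidson, D. W. and Cole, R. H. Dielectric relaxation in glycerol, propylene glycol, and n-propanol. *Journal of Chemical Physics*, 19, 1951.

Fenichel, N. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31, 1979.

Gao, S. and Ma, Z. Sparse GCA and thresholded gradient descent. arXiv:2107.00371, 2021.

Ge, R., Jin, C., Kakade, S. M., Netrapalli, P. and Sidford, A. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016. arXiv:1604.03930.

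Jones, C. K. R. T. Geometric singular perturbation theory. In *Dynamical Systems*, Lecture Notes in Mathematics 1609. Springer, 1995.

Ma, Z., Lu, Y. and Foster, D. Finding linear structure in large datasets with scalable canonical correlation analysis. *ICML*, 2015. arXiv:1506.08170.

Shustin, B. and Avron, H. Faster randomized methods for orthogonality constrained problems. arXiv:2106.12060, 2021.

Wang, W., Wang, J., Garber, D. and Srebro, N. Efficient globally convergent stochastic optimization for canonical correlation analysis. *NIPS*, 2016. arXiv:1604.01870.
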